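# Dynamic string-averaging CQ-methods for non-convex and nonlinear split common fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brooke, Censor and Gibali proved that the dynamic string-averaging CQ-method converges for cutters and linear operators, and asked for a non-convex extension. We give one at the level of operators. In the inequality that defines a cutter, we replace the vector issuing from a fixed point by the velocity of an arc issuing from it. The resulting "arcwise cutters" include subgradient projections, proximal maps and gradient steps of non-convex subanalytic functions, and their Landweber transforms under nonlinear maps. For such operators on a Euclidean space, the method converges near every solution. No transversality, rank condition or error bound is assumed, strings may have unbounded lengths, and weights may tend to zero. We also prove that the arcwise inequality is necessary, and apply the results to percentage violation constraints.

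## 1 Introduction

### 1.1 Motivation

**Split problems.** In radiation therapy treatment planning (RTTP), some constraints act on an intensity vector $x$ and others on dose vectors $A_jx$. Brooke et al. (2021) modeled this as the search for a common fixed point $x$ of operators $U_i$ such that each $A_jx$ is a fixed point of an operator $T_j$. Their main theorem gives weak convergence of a dynamic string-averaging CQ-method. It requires linear $A_j$, cutters $U_i,T_j$ obeying the demi-closedness principle, bounded string lengths, and weights bounded away from zero.

**Non-convexity.** A cutter has a convex fixed point set, whereas percentage violation constraints (PVCs) are not convex. Brooke et al. left the non-convex case open.

**Operators other than projections.** The projection onto a non-convex set is seldom computable. A constraint $f(x)\le0$ is more often handled by a subgradient projection or a gradient step, and a constraint on a biological effect involves a nonlinear $A_j$. A non-convex theory therefore needs a class of operators that can take over the role of cutters.

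### 1.2 Contribution

We study the following problem.

**Problem 1. The nonlinear multiple-operator split common fixed point problem.** Let $O\subseteq\mathbb R^n$ and $O_j\subseteq\mathbb R^{n_j}$ be open. Given are set-valued operators $U_i:O\rightrightarrows\mathbb R^n$ and $T_j:O_j\rightrightarrows\mathbb R^{n_j}$, and $C^1$ maps $A_j:O\to O_j$, for $1\le i\le p$ and $1\le j\le m$.
$$\text{Find }x^*\in\bigcap_{i=1}^p\operatorname{Fix}(U_i)\ \text{ such that }\ A_j(x^*)\in\operatorname{Fix}(T_j)\text{ for all }j.$$

A cutter $T$ satisfies $\langle y-z,x-y\rangle\ge0$ for $y=T(x)$ and $z\in\operatorname{Fix}(T)$. We ask instead that
$$\langle y'(t),x(t)-y(t)\rangle\ge0$$
hold asymptotically along arcs in the graph of $T$ that start at a fixed point. Together with a condition on the size of this expression, this defines *arcwise cutters* (Definition 1). We prove the following.

- The class contains the standard operators built from subanalytic data, and it is closed under nonlinear Landweber transforms (Lemmas 1 and 2).
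- Finitely many arcwise cutters have a common convex Lyapunov function near each common fixed point (Theorem 1).
- The method converges locally for all choices of strings and weights. Its limit satisfies every constraint that receives infinite total weight (Theorem 2, the main result).
- If an operator violates the arcwise inequality, local convergence fails once suitable further constraints are appended (Theorem 3).

The results are local and finite-dimensional, so they do not supersede the Hilbert space theorem for cutters. Examples in Section 7 show that neither locality nor subanalyticity can be dropped.

### 1.3 Structure of the paper

Section 2 reviews earlier work, and Section 3 collects definitions and quoted results. The method appears in Section 4 and is analyzed in Section 5, with the Lyapunov function constructed in Section 6. Section 7 contains applications.

## 2 A brief review of convergence results

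The CQ-algorithm is due to Byrne (2002). The theorem of Brooke et al. (2021) rests on the modular string averaging of Reich and Zalas (2016); see Barshad and Censor (2026) for recent developments. Divergent sums of weights were used for convex projections by Aharoni and Censor (1989) and Kong et al. (2019). In all these works the fixed point sets are convex.

One group of non-convex results assumes regularity. Dao and Phan (2019) treat cyclic algorithms under regularity of the sets and of their intersection. Luke et al. (2018) treat almost averaged operators under metric subregularity. Dao and Tam (2019) treat finite unions of averaged operators, which covers projections onto finite unions of convex sets. Kaczmarz methods for nonlinear equations are usually analyzed under a tangential cone condition (Haltmeier et al., 2007).

A second group uses the Kurdyka–Łojasiewicz inequality. This needs an objective that decreases at each iteration, as in the simultaneous methods of Attouch et al. (2013). For alternating projections between two semi-algebraic sets, Drusvyatskiy et al. (2015) obtain subsequential convergence. Noll and Rondepierre (2016) obtain full convergence under an additional Hölder regularity. For changing strings of different operators, no decreasing objective is given in advance.

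Our construction of a Lyapunov function uses the Lipschitz stratifications and chains of Mostowski (1985) and Parusiński (1988, 1994). Lai and Song (2025) applied such stratifications to the subgradient method. The idea of controlling products of projections by a function whose gradient is tangent to the sets appears, for subspaces, in Kirchheim et al. (2009).

## 3 Preliminaries

We write $|\cdot|$ for Euclidean and operator norms and $B(z,r)$ for closed balls. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

*Definable* means globally subanalytic. Semi-algebraic objects are definable, and so are restrictions of analytic maps to compact balls. We use cell decomposition, definable choice, curve selection, and the inequality $\dim(\overline S\setminus S)<\dim S$ without comment (van den Dries and Miller, 1996).

A nonzero definable germ $f(t)$, $t\downarrow0$, is a convergent Puiseux series. Its leading exponent, denoted by $\operatorname{ord}f$, satisfies
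$$t\langle f',f\rangle/|f|^2\to\operatorname{ord}f.$$

**Definition 1.** Let $O$ be open and definable, let $T:O\rightrightarrows\mathbb R^n$ have nonempty values, and put $\operatorname{Fix}(T):=\{x\mid x\in T(x)\}$.

(i) $T$ is *tame* if it is locally bounded, its graph is definable and closed in $O\times\mathbb R^n$, and $T(z)=\{z\}$ for all $z\in\operatorname{Fix}(T)$.

(ii) An *arc of $T$* is a continuous definable germ $(x(t),y(t))$, $t\ge0$, with $x(0)=y(0)\in O$ and $y(t)\in T(x(t))\setminus\{x(t)\}$ for $t>0$. We put
$$h:=x-y,\qquad \kappa(t):=\frac{t\langle y'(t),h(t)\rangle}{|h(t)|^2}.$$

(iii) A *gauge* of $T$ is a definable function $g\ge1$ on the off-diagonal part of its graph such that $1+|\kappa|\asymp g$ along each arc. The constants may depend on the arc.

(iv) $T$ is an *arcwise cutter* if it is tame, has a gauge, and along every arc
$$\lim_{t\downarrow0}\kappa(t)\in[0,+\infty].\tag{1}$$

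If $\kappa$ is bounded along each arc, then $g=1$ is a gauge. If $T$ is tame, $x\to z\in\operatorname{Fix}(T)$ and $y\in T(x)$, then $y\to z$.

We quote the following known results.

**(F1) Preparation** (Parusiński, 1994; Lion and Rolin, 1997). Given finitely many definable sets and functions on $\mathbb R^n\times\mathbb R$, there is a compatible decomposition into analytic cells, each a graph or a band over a cell of $\mathbb R^n$. On each band, the given functions have the form
$$m_0\,U(m_1,\dots,m_s),\qquad m_a(x,w)=b_a(x)|w-\theta(x)|^{r_a}.$$
Here $r_a\in\mathbb Q$, and $b_a,\theta$ are definable and analytic. The center $\theta$ is common to all the functions, and $w\ne\theta(x)$ on the band. The function $U$ is analytic and nowhere zero near a compact set containing the range of $(m_1,\dots,m_s)$.

**(F2) Uniformization and normal crossings** (Bierstone and Milman, 1988). Let $Z$ be compact and definable of dimension $k$, and let $f$ be a polynomial. Then $Z$ is the image of a compact $k$-dimensional analytic manifold under an analytic map $\psi$ with the following property. In suitable coordinates centered at any point, $f\circ\psi$ is either zero or a monomial times a nonvanishing analytic function.

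**(F3) Lipschitz stratification** (Parusiński, 1994; the formulation by vector fields is Proposition 1.5 of Parusiński, 1988). A compact definable set $Y$ of dimension $k$ has a finite definable stratification and a constant $C$ with the following property. If a compact $D\subseteq Y$ contains all strata of dimension less than $k$, then every Lipschitz vector field on $D$ tangent to the strata extends to such a field on $Y$. The norm $\sup|\tau|+\operatorname{Lip}\tau$ grows at most by the factor $C$.

**(F4) Regular cells** (Kurdyka and Pawłucki, 1997; see also Kocel-Cynk et al., 2026). A bounded definable set has a finite definable partition, compatible with finitely many given definable sets, into points and *regular graphs*. A regular graph is, in some orthonormal coordinates, the graph of a $C^4$ map $f$ on an open set $D\subseteq\mathbb R^k$ with
$$|D^if(u)|\le C\operatorname{dist}(u,\partial D)^{1-i},\qquad1\le i\le4.$$
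Open sets count as regular graphs.

**(F5) Whitney extension** (Glaeser, 1958). Let $Y\subseteq\mathbb R^n$ be compact and let $\nu:Y\to\mathbb R^n$ be Lipschitz, with $|\langle\nu(x),x'-x\rangle|\le C|x'-x|^2$ on $Y$. Then some function $u$ on $\mathbb R^n$ with Lipschitz gradient satisfies $u=0$ and $\nabla u=\nu$ on $Y$.

**(F6) Łojasiewicz's inequality** (see van den Dries and Miller, 1996). A continuous definable function on a bounded definable submanifold $P$ is $O(\rho^{-N})$ for some integer $N\ge0$, where $\rho:=\min\{1,\operatorname{dist}(\cdot,\overline P\setminus P)\}$.

**(F7) Chain rule** (Davis et al., 2020, Theorem 5.8). Let $f$ be definable and locally Lipschitz, with Clarke subdifferential $\partial f$, and let $x(t)$ be a definable arc. Then $(f\circ x)'(t)=\langle\xi,x'(t)\rangle$ for all small $t>0$ and all $\xi\in\partial f(x(t))$.

## 4 The dynamic string-averaging CQ-method

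Suppose that $|DA_j|\le L_j$ on $O$, with $L_j>0$. Define the Landweber-type operators
$$V_j(x):=\{x-L_j^{-2}DA_j(x)^T(A_j(x)-v)\mid v\in T_j(A_j(x))\}.$$
List $U_1,\dots,U_p,V_1,\dots,V_m$ as $S_1,\dots,S_{p+m}$. A *string* is any finite sequence $\iota=(i_1,\dots,i_\ell)$ of indices. Fix $\eta\in(0,1]$.

**Algorithm 1. The dynamic string-averaging CQ-method with unrestricted strings and weights.**

**Initialization:** Choose $x^0\in O$.

**Iterative step:** Given $x^k$, choose a finite set $\Theta_k$ of strings and weights $w_k(\iota)\ge0$ with sum one. Along each $\iota\in\Theta_k$, start from $u^0=x^k$ and compute
$$u^s=u^{s-1}+\lambda_s(y^s-u^{s-1}),\qquad y^s\in S_{i_s}(u^{s-1}),\quad\lambda_s\in[0,2-\eta].$$
The choices of $y^s$ and $\lambda_s$ are arbitrary. Denote the end-point by $Z_k[\iota]$ and set
$$x^{k+1}=\sum_{\iota\in\Theta_k}w_k(\iota)Z_k[\iota].$$

The weight that iteration $k$ gives to $S_i$ is
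$$\mu_k(i):=\sum_{\iota\in\Theta_k}w_k(\iota)\min\Big\{1,\sum_{s:\,i_s=i}\lambda_s\Big\}.$$
The method of Brooke et al. (2021) is a special case, with linear $A_j$ and strings assembled from the pairs $U_iV_i$. Their assumptions give $\inf_k\mu_k(i)>0$ for all $i$.

## 5 Convergence

We first show that the usual operators are arcwise cutters.

**Lemma 1.** *Let $f$ be definable. Each of the following operators is an arcwise cutter on a neighborhood of $z$.*

*(i) The proximal map $T(x)=\operatorname{argmin}_y\{f(y)+\frac12|x-y|^2\}$, where $f:\mathbb R^n\to[0,\infty]$ is lower semicontinuous and $f(z)=0$. This includes the metric projection onto a closed definable set containing $z$.*

*(ii) The subgradient projection, given by $T(x)=\{x-f(x)\xi/|\xi|^2\mid\xi\in\partial f(x)\}$ if $f(x)>0$ and $T(x)=\{x\}$ otherwise, where $f$ is locally Lipschitz and $f(z)\le0$.*

*(iii) The gradient step $T=Id-\nabla f/L$, where, near $z$, $f\ge f(z)=0$ and $\nabla f$ is $L$-Lipschitz.*

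*In each case $\operatorname{Fix}(T)=\{f\le0\}$ near $z$.*

**Proof.** (i) We have $f(y)+\frac12|x-y|^2\le\frac12|x-z'|^2$ for $y\in T(x)$ and every zero $z'$ of $f$. So $T$ is locally bounded, $T(z')=\{z'\}$, and $f(y)\to0$ as $x\to z'$. The graph is closed by lower semicontinuity.

Along a definable curve in the graph, $s\mapsto f(y(s))+\frac12|x(t)-y(s)|^2$ is minimal at $s=t$. Hence $(f\circ y)'=\langle y',h\rangle$. In particular, $f$ is constant along a curve of fixed points tending to $z$. By curve selection, $f$ vanishes at all fixed points near $z$.

Along an arc, either $f\circ y=0$ and $\kappa=0$, or $\kappa\asymp f(y)/|h|^2$. So (1) holds and $1+f(y)/|h|^2$ is a gauge.

(ii) Consider a definable curve $(x(t),\xi(t))$ with $\xi\in\partial f(x)$ and $f(x)>0$, such that $x(t)$ tends to a zero of $f$. By (F7),
$$|(\log f(x))'|\le|x'|\,|\xi|/f(x).$$
Since $|x'|$ is integrable, $|\xi|/f(x)$ is unbounded. Curve selection now shows that $0\notin\partial f(x)$ when $x$ is near $z$ and $f(x)>0$. It also shows that $f(x)/|\xi|\to0$ as $x$ approaches a zero of $f$. Thus $T$ is tame.

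Along an arc, $\xi=f(x)h/|h|^2$. So (F7) gives
$$\kappa\to\operatorname{ord}f(x)-\operatorname{ord}h=\operatorname{ord}\xi\ge0,$$
and $1$ is a gauge.

(iii) By curve selection, $f$ vanishes at its critical points near $z$. The descent lemma gives $|\nabla f|^2\le2Lf$ near $z$, so $\theta:=f(x)/(L|h|^2)\ge\frac12$. Along an arc,
$$\kappa=\theta\,(\operatorname{ord}f(x)+o(1))-\operatorname{ord}h+o(1).$$
If $\theta\to\infty$, then $\kappa\asymp\theta$. Otherwise $\operatorname{ord}f(x)=2\operatorname{ord}h$, and $\kappa$ has a finite nonnegative limit. So (1) holds and $2\theta$ is a gauge. ∎

**Lemma 2.** *Let $T_j$ be an arcwise cutter, let $A_j$ be definable, and let $A_j(z)\in\operatorname{Fix}(T_j)$. On a neighborhood of $z$, the operator $V_j$ is an arcwise cutter and $\operatorname{Fix}(V_j)=A_j^{-1}(\operatorname{Fix}(T_j))$.*

**Proof.** Drop the index $j$. The operator $V$ is locally bounded and has a closed definable graph. For $v\in T(A(x))$, put $b:=A(x)-v$ and $h:=L^{-2}DA(x)^Tb$. If $x(t)$ is a definable arc and $(A(x(t)),v(t))$ is an arc of $T$, then
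$$t\langle x',h\rangle=L^{-2}t\langle(A\circ x)',b\rangle=L^{-2}|b|^2(\kappa_T+\operatorname{ord}b+o(1))>0.$$
By curve selection, $h=0$ implies $b=0$ near $z$. This identifies $\operatorname{Fix}(V)$ and proves tameness.

Choose $v$ definably on the graph of $V$ and put $\theta:=|b|^2/(L^2|h|^2)\ge1$. Along an arc of $V$,
$$\kappa_V=\theta\,(\kappa_T+\operatorname{ord}b+o(1))-\operatorname{ord}h+o(1).$$
Let $g_T$ be a gauge of $T$. If $\theta\to\infty$, then $\kappa_V\asymp\theta g_T$. Otherwise $\operatorname{ord}h=\operatorname{ord}b$, and $\kappa_V=\theta\kappa_T+(\theta-1)\operatorname{ord}b+o(1)$. So (1) holds and $\theta g_T$ is a gauge. ∎

The next theorem replaces Fejér monotonicity. It is proved in Section 6.

**Theorem 1.** *Let finitely many arcwise cutters $S_i$ on $O$ have a common fixed point $z$, and let $\eta\in(0,1]$. There are radii $r>r'>0$ and a convex $C^1$ function $F$ on $B(z,r)\subseteq O$ with the following properties. First,*
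$$|x-z|^2\le F(x)=\tfrac12|x-z|^2\log\frac1{|x-z|}+O(|x-z|^2).\tag{2}$$
*Second, for $x\in B(z,r')$, $y\in S_i(x)$ and $\lambda\in[0,2-\eta]$, the point $x+\lambda(y-x)$ lies in $B(z,r)$, and*
$$F(x+\lambda(y-x))\le F(x)-\lambda|x-y|^2.\tag{3}$$

Our main result follows.

**Theorem 2.** *In Problem 1, let all $U_i$ and $T_j$ be arcwise cutters and all $A_j$ be definable. Let $z$ be a solution and let $\varepsilon>0$. There is a $\delta>0$, independent of the choices made in the iterative steps, such that every sequence generated by Algorithm 1 with $|x^0-z|\le\delta$ is well defined and satisfies:*

*(i) $|x^k-z|\le(1+\varepsilon)|x^0-z|$ for all $k$;*

*(ii) $x^k$ converges to a point $x^*$;*

*(iii) $x^*\in\operatorname{Fix}(S_i)$ whenever $\sum_k\mu_k(i)=\infty$. If this holds for all $i$, then $x^*$ solves Problem 1.*

**Proof.** By Lemma 2, we may shrink $O$ so that all $S_i$ are arcwise cutters whose common fixed points are the solutions. Define the costs
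$$e_k(\iota):=\sum_s\lambda_s|y^s-u^{s-1}|^2,\qquad E_k:=\sum_\iota w_k(\iota)e_k(\iota).$$

(i) Take $F$ from Theorem 1. The set $D:=\{F\le r'^2\}$ is a compact convex neighborhood of $z$ contained in $B(z,r')$. By (3), it is invariant under every step of the algorithm. For $x^0\in D$, convexity gives
$$F(x^{k+1})\le F(x^k)-E_k,$$
so $\sum_kE_k<\infty$.

If $s:=|x^0-z|$ is small and positive, (2) shows that $F>F(x^0)$ on the sphere of radius $(1+\varepsilon)s$ about $z$. By convexity, the same holds outside that sphere. This proves (i), the case $s=0$ being trivial.

(ii) Let $x^*$ be a cluster point and put $I:=\{i\mid x^*\in\operatorname{Fix}(S_i)\}$. Apply Theorem 1 at $x^*$ to the possibly empty family indexed by $I$, obtaining $F_*,r_*,r_*'$. Let $L$ be a Lipschitz constant of $F_*$.

Since the graphs are closed, there are $c>0$ and $0<\rho\le\min\{r_*',r_*/2\}$ such that
$$|x-y|\ge c\qquad\text{for }x\in B(x^*,\rho),\ y\in S_i(x),\ i\notin I.$$
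Put $M:=L/c$ and $e_*:=\min\{c\rho,\rho^2/(2M)\}$. Call a string *cheap* if $e_k(\iota)\le e_*$. The other strings have total weight at most $E_k/e_*$.

Suppose that $x^k\in B(x^*,\rho)$ and $F_*(x^k)\le\rho^2/2$. Consider a step of a cheap string that starts in $B(x^*,\rho)$. If its index lies in $I$, it does not increase $F_*$. Otherwise its length is at most $\lambda_s|y^s-u^{s-1}|^2/c\le\rho$. It then ends in $B(x^*,r_*)$ and increases $F_*$ by at most $M\lambda_s|y^s-u^{s-1}|^2$. By induction and (2), the whole string stays in $B(x^*,\rho)$ and satisfies
$$F_*(u^s)\le F_*(x^k)+Me_k(\iota)\le\rho^2.$$

In the average defining $x^{k+1}$, replace the end-points of the strings that are not cheap by $x^k$. The resulting point $\hat x\in B(x^*,\rho)$ satisfies
$$F_*(\hat x)\le F_*(x^k)+ME_k,\qquad|x^{k+1}-\hat x|\le\operatorname{diam}(D)E_k/e_*.$$
For large $k$ it follows that $x^{k+1}\in B(x^*,r_*)$ and $F_*(x^{k+1})\le F_*(x^k)+M'E_k$, with $M'$ independent of $k$.

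Given $0<\beta\le\rho^2/2$, choose a large $k_0$ with $F_*(x^{k_0})+M'\sum_{k\ge k_0}E_k\le\beta$. Induction gives $|x^k-x^*|^2\le F_*(x^k)\le\beta$ for all $k\ge k_0$. Thus $x^k\to x^*$.

(iii) Let $i\notin I$. For large $k$, every cheap string has $\sum_{s:i_s=i}\lambda_s\le e_k(\iota)/c^2$. Hence $\mu_k(i)\le(c^{-2}+e_*^{-1})E_k$, which is summable. ∎

Next we show that inequality (1) cannot be weakened.

**Theorem 3.** *Let $T$ be tame, and let (1) fail along an arc starting at $z$. Then there are finitely many closed definable sets $X_i\ni z$, a neighborhood $O'$ of $z$, and $\eta>0$ with the following property. From points arbitrarily close to $z$, a cyclic iteration of $T$ and the projections $P_{X_i}$, with constant relaxation parameters in $(0,2-\eta]$, either leaves $O'$ or converges to a point outside $\operatorname{Fix}(T)$.*

**Proof.** We begin with an observation. Let $w$ be a nonconstant definable arc from $z$, let $X=w([0,t_0])$ with $t_0$ small, and suppose that $u(t)-w(t)=o(|w(t)-z|)$. Then, for small $t$,
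$$P_X(u(t))=\{w(\tilde t)\},\qquad\operatorname{sign}(\tilde t-t)=\operatorname{sign}\langle w'(t),u(t)-w(t)\rangle.\tag{4}$$
Indeed, by the Puiseux expansion, all minimizers of $\tau\mapsto|w(\tau)-u(t)|^2$ have the form $t(1+o(1))$. In that range the second derivative is $(2+o(1))|w'(t)|^2>0$.

For the given arc, put $a:=\operatorname{ord}h>0$ and $\kappa_0:=\lim\kappa<0$. Then $t\langle x',h\rangle/|h|^2\to\kappa_0+a$.

*Case 1: $h=o(|x-z|)$ and $\kappa_0=-\infty$.* Take $X=x([0,t_0])$. By (4), projecting $y(t)$ onto $X$ gives $x(\tilde t)$ with $\tilde t>t$. Under iteration the parameters increase. They either leave a fixed interval or tend to some $t_\infty>0$, and $x(t_\infty)\notin\operatorname{Fix}(T)$.

*Case 2: $h=o(|x-z|)$ and $\kappa_0$ is finite.* Put
$$s(t):=\frac1{|h(t)|}\int_0^t\frac{\langle x',h\rangle}{|h|}\,d\tau,\qquad w:=x-sh.$$
Termwise integration shows that $s$ is definable and tends to $s_0:=1+\kappa_0/a<1$. Moreover,
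$$\langle w',h\rangle=\langle x',h\rangle-|h|\,(s|h|)'=0.$$
Fix $\lambda$ with $\max\{0,2s_0\}<\lambda<2$, and let $X=w([0,t_0])$. By (4), the projection of $x(t)-\lambda h(t)$ onto $X$ is $w(t)$. Relaxing this projection by $\lambda/(\lambda-s(t))$ returns exactly to $x(t)$. This parameter has a limit in $(0,2)$, so the iteration stalls at $x(t)$ for every small $t$.

*Case 3: $|x-z|=O(|h|)$.* Now $ty'=a(y-z)+o(|h|)$, so $\langle y-z,h\rangle/|h|^2\to\kappa_0/a<0$. We have
$$|x-\lambda h-z|^2=|x-z|^2-2\lambda\langle y-z,h\rangle-\lambda(2-\lambda)|h|^2.$$
Hence, for a fixed $\lambda$ close to $2$, the relaxed step multiplies the distance from $z$ by at least a constant $1+c>1$.

Let $e$ and $e'$ be the limiting directions of $x-\lambda h-z$ and $x-z$. Projections onto finitely many closely spaced rays from $z$ turn $e$ into $e'$ with an arbitrarily small relative loss of length. If $n=1$ and $e=-e'$, use instead a projection onto $\{z\}$ relaxed by nearly $2$. A final projection onto $x([0,t_0])$ changes the length by a factor $1+o(1)$. Each cycle therefore returns to the arc with the distance from $z$ multiplied by at least $1+c/2$, until it leaves a fixed neighborhood. ∎

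**Remark 1.** (i) Among tame operators with a gauge, (1) thus characterizes those that can be combined with arbitrary closed definable constraints. Theorem 3 uses no gauge. We do not know whether tameness and (1) imply that a gauge exists.

(ii) Ordinary cutters cannot simply be retained in a non-convex theory. Let $J(x_1,x_2)=(-x_2,x_1)$ and
$$T(x)=\frac{x+|x|^2Jx}{1+|x|^4}.$$
Then $\langle T(x),x-T(x)\rangle=0$, so $T$ is a smooth cutter with $\operatorname{Fix}(T)=\{0\}$. Along $x(t)=(t,t^2)$ we have $\kappa\sim-1/t$. By Case 1, alternating $T$ with the projection onto this parabolic arc drives the iterates away from the only solution.

(iii) For ordinary cutters on $\mathbb R^n$, inequality (3) holds globally with $F=|\cdot-z|^2/\eta$. The proof of Theorem 2 then recovers the finite-dimensional case of the theorem of Brooke et al., with $\sum_k\mu_k(i)=\infty$ as the only condition on strings and weights.

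## 6 Construction of the Lyapunov function

Along an arc, a definable function $\varphi$ satisfies $t\varphi'/\varphi\approx\log|\varphi|/\log t$. We introduce vectors that behave, up to scale, like such velocities, and show that they inherit inequality (1). We then build a convex function whose gradient is such a vector at every point.

### 6.1 Euler vectors

For a scalar or vector $h$, put $\Lambda(h):=h\log(1/|h|)$, with $\Lambda(0):=0$.

A *datum* on $\mathbb R^n$ consists of a finite partition into definable $C^1$ submanifolds, called pieces, and finitely many definable functions, each $C^1$ and of constant sign ($+$, $-$ or $0$) on every piece. A vector $v$ at $x$ is *$K$-Euler* if it is tangent to the piece through $x$ and
$$|D\varphi(x)v-\Lambda(\varphi(x))|\le K|\varphi(x)|$$
for every function $\varphi$ of the datum. Derivatives are taken along the piece. Finitely many data can be merged by refining their partitions, and a $K$-Euler vector for the merged datum is $K$-Euler for each of them.

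**Lemma 3.** *For every datum on $\mathbb R^{n+k}$ there are a datum on $\mathbb R^n$ and a constant $C$ such that each $K$-Euler vector $v$ at $x$ lifts, for every $w\in\mathbb R^k$, to a $C(K+1)$-Euler vector $(v,v')$ at $(x,w)$.*

**Proof.** By induction we may take $k=1$. Apply (F1), and let the base partition refine the base cells.

For a graph cell $w=\zeta(x)$, put the functions $\varphi(x,\zeta(x))$ into the base datum and take $v'=D\zeta\,v$.

For a band, put all $b_a$ into the base datum and take $v'=D\theta\,v+\Lambda(w-\theta)$. The derivative of $m_a$ along $(v,v')$ is $\Lambda(m_a)+O(K|m_a|)$. For $a\ge1$ this is $O(K+1)$, because $m_a$ is bounded. Thus $\log|U|$ is bounded and has derivative $O(K+1)$. The estimate for $m_0U$ follows. ∎

With $n=0$, the lemma says that every datum has $C$-Euler vectors at all points. Apply this to products of pieces of a fixed partition, and to the coordinates of differences of points. For fixed $s$ and any points $x_0,\dots,x_s$, we obtain vectors $\xi_a$ tangent to the pieces at $x_a$ with
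$$\xi_a-\xi_b=\Lambda(x_a-x_b)+O(|x_a-x_b|),\tag{5}$$
uniformly in the points. Here we used that applying $\Lambda$ coordinatewise changes $\Lambda(h)$ by $O(|h|)$.

### 6.2 From arcs to Euler vectors

**Lemma 4.** *Let $T$ be an arcwise cutter and let $z\in\operatorname{Fix}(T)$. There is a datum on $\mathbb R^n$ with the following property. For every $K$ there are a constant $C$ and a neighborhood of $z$ such that*
$$\langle v,x-y\rangle\ge-C|x-y|^2$$
*for all $x$ in that neighborhood, all $y\in T(x)$, and all $K$-Euler vectors $v$ at $y$.*

**Proof.** Let $\mathcal G$ be the set of pairs $(y,x)$ with $y\in T(x)\setminus\{x\}$ and with $x,y$ in a fixed closed ball about $z$ contained in $O$. Consider the one-form
$$\omega:=\langle h,dy\rangle/|h|^2,\qquad h=x-y.$$
By Lemma 3, it suffices to find a datum on $\mathbb R^{2n}$ such that, for each $K$, the form $\omega$ is bounded below on $K$-Euler vectors at points of $\mathcal G$ near $(z,z)$. We prove this for every definable $S\subseteq\mathcal G$, by induction on $k=\dim S$. Finite sets are trivial.

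*Step 1: coordinates.* Let $g$ be a gauge and let $S'$ be the graph of $1/g$ over $S$. Apply (F2) to $\overline{S'}$ and $|h|^2$, and write $\psi=(y,x,\sigma)$.

Cover the compact set $\{x=y=z\}$ in the uniformizing manifold by the interiors of finitely many closed coordinate cubes centered at points of that set. Choose them so small that $|u_a|<1$ and all Taylor series below converge on slightly larger cubes. By compactness, their images cover the part of $S'$ over a neighborhood of $(z,z)$.

For each $q\in S$ in that neighborhood, choose definably a preimage $u(q)$ of $(q,1/g(q))$ in one of the cubes. Partition into pieces on which the cube is fixed and the coordinates $u_a(q)$ are $C^1$ and of constant sign. Put these functions, extended by zero, into the datum. Pieces of dimension less than $k$ are handled by induction.

Fix a piece $P$ of dimension $k$. On $P$, the map $q\mapsto u(q)$ is an immersion, hence open. So its coordinates do not vanish, and $\psi$ has generic rank $k$ on the cube. Since $\dim(\overline{S'}\setminus S')<k$, the points of the enlarged cube that are not mapped into $S'$ form a set of dimension less than $k$.

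On the cube, $|h|^2$ is a monomial $u^\alpha$ times a nonvanishing function. Therefore
$$\sigma\omega=\sum_{a=1}^k\omega_a(u)\frac{du_a}{u_a},$$
where each $u^\alpha\omega_a$ is analytic.

We test this form on the arcs $u_a=c_at^{e_a}$, with positive integers $e_a$, and on the arcs $u=\bar u+ct$, with $h(\bar u)=0$. For generic $c$, a dimension count shows that these arcs are mapped into $S'$ for small $t>0$. They thus give arcs of $T$, along which
$$t\,(\sigma\omega)(u')=\kappa/g.$$
By Definition 1, *this quantity has a finite nonnegative limit, which is positive if $\sigma\to0$.*

*Step 2: the $\omega_a$ are analytic.* Expand $(\omega_1,\dots,\omega_k)=\sum_\beta b_\beta u^\beta$ as a Laurent series. Suppose that $b_\beta\ne0$ for some $\beta$ with a negative entry. Choose a positive integer vector $e$ with $\langle e,\beta\rangle<0$ and $\langle e,b_\beta\rangle\ne0$. Along $u_a=c_at^{e_a}$,
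$$\kappa/g=\sum_\gamma\langle e,b_\gamma\rangle c^\gamma t^{\langle e,\gamma\rangle}.$$
The coefficient of $t^{\langle e,\beta\rangle}$ is a nonzero Laurent polynomial in $c$. So $\kappa/g$ is unbounded for generic $c$, a contradiction.

*Step 3: signs.* The arcs $\bar u+ct$ now show that, whenever $h(\bar u)=0$,
$$\sum_{a:\,\bar u_a=0}\omega_a(\bar u)\ge0,\quad\text{with strict inequality if }\sigma(\bar u)=0.\tag{6}$$
Consider a point at which $u_a$ is the only vanishing coordinate. If $\alpha_a>0$, then (6) gives $\omega_a\ge0$ there. If $\alpha_a=0$, then $\sigma\omega$ has no pole there, so $\omega_a=0$. By continuity, $\omega_a\ge0$ on $\{u_a=0\}$. Hence $\omega_a(u)\ge-C|u_a|$ on the cube.

*Step 4: conclusion.* For a $K$-Euler vector $\Xi$ at a point of $P$,
$$\sigma\,\omega(\Xi)=\sum_a\omega_a(u)\log\frac1{|u_a|}+O(K).\tag{7}$$
By Step 3, each summand is bounded below.

Suppose that $\omega(\Xi)\to-\infty$ along a sequence of points of $P$ tending to $(z,z)$. Pass to a subsequence with $u\to\bar u$, so that $h(\bar u)=0$. Since (7) is bounded below, $\sigma(\bar u)=0$. By (6), some index $a$ has $\bar u_a=0$ and $\omega_a(\bar u)>0$. Then the right-hand side of (7) tends to $+\infty$, while the left-hand side is negative. This is a contradiction. ∎

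### 6.3 A gradient field of Euler vectors

Let $B:=B(0,\frac12)\subseteq\mathbb R^n$. Consider compact sets
$$\emptyset=Y_{-1}\subset Y_0=\{0\}\subset\dots\subset Y_J=B$$
such that each $M_j:=Y_j\setminus Y_{j-1}$ is a submanifold. Put $d_j:=\operatorname{dist}(\cdot,Y_j)$ and $q_j:=d_j^2/2$, with $d_{-1}:=\infty$. For $x\in M_j$, let $N_x$ be the orthogonal projector onto the normal space of $M_j$ at $x$. A vector $v$ is *tangent at $x$* if $N_xv=0$.

**Lemma 5.** *Given finitely many definable sets, there is such a filtration in which each $M_j$ is definable and is contained in, or disjoint from, each given set. Moreover, there are $c,C>0$ such that the following hold for $j\ge1$, $y\in M_j$ and $\delta:=d_{j-1}(y)$.*

*(a) On $B(y,c\delta)$, the function $q_j$ is $C^3$, with $|D^2q_j|\le C$ and $|D^3q_j|\le C/\delta$. Also $D^2q_j(y)=N_y$.*

*(b) Every tangent vector $v$ at $y$ is the value at $y$ of a tangent field on $B$ with Lipschitz constant at most $C|v|/\delta$.*

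**Proof.** By induction on $k=\dim Y$, we filter any compact definable $Y\subseteq B$ by points, followed by regular graphs, so that (b) holds on $Y$ with the norm of (F3). For $k=0$, list the points in any order.

For $k>0$, stratify $Y$ by (F3). Partition it by (F4), compatibly with the strata and the given sets. Let $Y'$ be the union of the closures of the cells of dimension less than $k$ and the frontiers of the remaining cells. It is compact and has dimension less than $k$.

Filter $Y'$ by induction, compatibly with the strata and the given sets. Then append the sets $\Gamma\setminus Y'$ one at a time, where $\Gamma$ runs over the $k$-dimensional cells. These sets are regular graphs and are open in their strata.

If $y\in Y'$, extend by (F3) the field supplied by induction. Otherwise, extend by (F3) the field that equals $v$ at $y$ and $0$ on $Y'$, whose norm is at most $2|v|/\delta$. This proves (b). To obtain $Y_0=\{0\}$, include $\{0\}$ among the given sets and list it first.

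Property (a) is clear for points and open pieces. In the other cases, the frontier of $M_j$ lies in $Y_{j-1}$ and the graph has bounded slope. So the base point of $y$ is at distance at least $\delta/C$ from the boundary of the domain. After dilation by $1/\delta$, the set $Y_j$ is therefore a graph with uniform $C^4$ bounds in a ball of fixed radius about $y$. The implicit function theorem gives uniform $C^3$ bounds for its nearest point map $\pi$ on a smaller fixed ball. Since $\nabla q_j=Id-\pi$, property (a) follows. ∎

For $y$ and $\delta$ as in the lemma, we obtain
$$|N_{y'}-N_y|\le\frac{C|y'-y|}\delta,\qquad|N_y(y''-y)|\le\frac{C|y''-y|^2}\delta,\qquad|N_x(Id-N_y)|\le\frac{C|x-y|}\delta\tag{8}$$
for all $y'\in M_j$, $y''\in Y_j$ and $x\in B$. The first two estimates follow from (a) at distances up to $c\delta$, and are trivial beyond. The third follows from (b).

**Lemma 6.** *For such a filtration there is a $C^1$ function $F$ with $F(0)=0$ whose gradient is tangent at every point of $B$. Whenever the points involved lie in $B$ and $h\ne0$, it satisfies*
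$$\langle\nabla F(x+h)-\nabla F(x),h\rangle\ge\Big(\log\frac1{\max\{|x|,|h|\}}-C\Big)|h|^2,\tag{9}$$
$$\nabla F(x+h)+\nabla F(x-h)-2\nabla F(x)=O(|h|),\tag{10}$$
$$N_x\big(\nabla F(x+h)-\nabla F(x)-\Lambda(h)\big)=O(|h|),\tag{11}$$
$$\nabla F(x+h)-\nabla F(x)-\Lambda(h)=O(|h|)\quad\text{if }N_xh=h.\tag{12}$$

**Proof.** *Step 1: a function satisfying (9)–(12).* Put $R:=4+2/c$ and $\rho_l:=e^{-l}$ for $l\ge0$. By mollification, choose smooth functions $\theta_{j,l}$ equal to $1$ near the set
$$\{d_j\le\rho_l,\ d_{j-1}\ge R\rho_l\},$$
supported in its open $\rho_l$-neighborhood, and satisfying $|D^i\theta_{j,l}|\le C\rho_l^{-i}$ for $i\le3$.

On the support, $d_j<2\rho_l$ and $d_{j-1}>(R-1)\rho_l$. So for $j\ge1$, Lemma 5(a) applies at a nearest point of $Y_j$. Also $q_0=|\cdot|^2/2$. Consequently,
$$G_l:=\sum_j\theta_{j,l}q_j\quad\text{satisfies}\quad|D^iG_l|\le C\rho_l^{2-i},\qquad0\le i\le3.$$
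Define $G:=\sum_lG_l$ and, for $0<s\le1$, $H(x,s):=\sum_{\rho_l\ge s}D^2G_l(x)$. Use Taylor's formula when $\rho_l\ge|h|$, and the gradient bound otherwise. Summing the two geometric series of errors gives
$$\nabla G(x+h)-\nabla G(x)=H(x,|h|)h+O(|h|).\tag{13}$$

Fix $x\in B$. Call $l$ *exceptional* if some $d_j(x)$ lies in $(\rho_l,R\rho_l)$. The number of exceptional $l$ is bounded independently of $x$.

For any other $l$, let $i$ be the least index with $d_i(x)\le\rho_l$. Then $G_l=q_i$ near $x$. A nearest point $y\in Y_i$ to $x$ lies in $M_i$, and $d_{i-1}(y)\ge d_{i-1}(x)/2$. By Lemma 5(a) and (8),
$$D^2G_l(x)=N_y+O\big(\rho_l/d_{i-1}(x)\big),\qquad N_xN_y=N_x+O\big(\rho_l/d_{i-1}(x)\big).$$
For each $i$ the errors have a bounded sum over $l$, since $\rho_l<d_{i-1}(x)$. If $\rho_l\ge|x|$, then $l$ is not exceptional, $i=0$, and $D^2G_l(x)=Id$. Therefore
$$H(x,s)\succeq\Big(\log\frac1{\max\{|x|,s\}}-C\Big)Id,\qquad N_xH(x,s)=\log(1/s)N_x+O(1).$$
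Since $H$ is symmetric, these relations and (13) give (9)–(12) for $G$. Also $G(0)=0$ and $\nabla G(0)=0$.

*Step 2: making the gradient tangent.* Estimates (9)–(12) survive the addition of a function with Lipschitz gradient. Suppose that $F$ satisfies them and that $\nabla F$ is tangent on $Y_{j-1}$. We show that $\nu(x):=N_x\nabla F(x)$ satisfies the hypotheses of (F5) on $Y_j$. Subtracting the resulting function then makes the gradient tangent on $Y_j$, and induction on $j$ completes the proof.

Let $x,x'\in M_j$ and $\delta:=d_{j-1}(x)$. Put $x_j:=x$, and successively let $x_{i-1}$ be a nearest point of $Y_{i-1}$ to $x_i$. Then $x_0=0$, and $x_i-x_{i-1}$ is normal at $x_{i-1}$.

Choose tangent vectors $\xi_0,\dots,\xi_j,\xi'$ at $x_0,\dots,x_j,x'$ as in (5), and put $w_i:=\nabla F(x_i)-\xi_i$. The logarithmic terms in (5) and (12) cancel, so
$$|w_i-w_{i-1}|\le C|x_i-x_{i-1}|=Cd_{i-1}(x_i).$$
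Moreover, $w_0=0$, and $w_i$ is tangent at $x_i$ for $i<j$.

For $i<j$ we construct tangent fields $\tau_i$ with $\tau_i(x_i)=w_i$ and uniformly bounded Lipschitz constants. Start with $\tau_0=0$. If $x_i=x_{i-1}$, keep the previous field. Otherwise $x_i\in M_i$, and $w_i-\tau_{i-1}(x_i)$ is a tangent vector of length $O(d_{i-1}(x_i))$. Add to $\tau_{i-1}$ the field that Lemma 5(b) provides for this vector.

The vectors $a:=\xi_j+\tau_{j-1}(x)$ and $a':=\xi'+\tau_{j-1}(x')$ are tangent at $x$ and $x'$, respectively. They satisfy
$$|\nabla F(x)-a|\le C\delta,\qquad a'-a=\Lambda(x'-x)+O(|x'-x|).$$
Hence $|\nu(x)|\le C\delta$. By (8), and by (11) applied at $x'$,
$$\nu(x')-\nu(x)=(N_{x'}-N_x)(\nabla F(x)-a)+N_{x'}\big(\nabla F(x')-\nabla F(x)-(a'-a)\big)=O(|x'-x|).$$
Since $\nu=0$ on $Y_{j-1}$, these two bounds show that $\nu$ is Lipschitz on $Y_j$. Finally, for $x''\in Y_j$, estimate (8) gives
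$$|\langle\nu(x),x''-x\rangle|\le|\nu(x)|\,|N_x(x''-x)|\le C|x''-x|^2.\qquad∎$$

**Lemma 7.** *For every datum on $\mathbb R^n$ there are a constant $K$ and a $C^1$ function $F$ on $B(0,\frac14)$ such that $\nabla F(x)$ is $K$-Euler for every $x$. Moreover, $F(0)=0$, $\nabla F(x)=\Lambda(x)+O(|x|)$, and (9) and (10) hold.*

**Proof.** Refine the datum so that all pieces meeting $B(0,\frac14)$ are bounded. Let $\varphi$ be one of its functions, nonzero on such a piece $P$. By (F6), $|\varphi|+|D\varphi|\le C\rho^{-N}$ on $P$.

After a further refinement, $\rho$ and $\rho^{N+1}\varphi$ are $C^1$ on pieces, bounded, and have bounded differentials. The Euler estimate is preserved, with a different constant, under products, quotients and constant multiples. So we may assume that every function of the datum has a bounded differential and satisfies $|\varphi|\le\frac14$.

Apply Lemmas 5 and 6 in $\mathbb R^{n+1}$ to the sets $P\times\{0\}$ and the graphs of all $\varphi|_P$. Call the resulting function $\tilde F$, and put $F(x):=\tilde F(x,0)$. For $x\in P$, we have $\nabla\tilde F(x,0)=(\nabla F(x),0)$, and $\nabla F(x)$ is tangent to $P$. Estimates (9) and (10) are inherited. Estimate (12) at the origin gives $\nabla F(x)=\Lambda(x)+O(|x|)$.

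Let $\nabla_P\varphi$ be the gradient of $\varphi$ along $P$. The bounded vector $(-\nabla_P\varphi(x),1)$ is normal to the graph at $(x,\varphi(x))$. It is therefore normal to the piece of the filtration through that point, and orthogonal to $\nabla\tilde F$ there. Pair it with (11) at that point, taking $h=(0,-\varphi(x))$. This gives
$$-D\varphi(x)\nabla F(x)+\Lambda(\varphi(x))=O(|\varphi(x)|),$$
which is the Euler estimate. ∎

### 6.4 Proof of Theorem 1

Translate $z$ to $0$. Merge the data that Lemma 4 provides for the operators $S_i$, and take $F$ from Lemma 7. Integrating $\nabla F=\Lambda+O(|\cdot|)$ along rays gives the expansion in (2).

Let $x$ be near $0$, let $y\in S_i(x)$, and put $h:=x-y$. Lemma 4 gives $\langle\nabla F(y),h\rangle\ge-C|h|^2$. Integrating (10) gives
$$F(y+h)-F(y-h)=2\langle\nabla F(y),h\rangle+O(|h|^2).$$
Hence $F(x-2h)\le F(x)+C'|h|^2$ for a fixed $C'\ge0$.

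By (9), $F$ is strongly convex on $B(0,r)$ with a modulus $L$ that tends to infinity as $r\to0$. Choose $r$ so small that $B(0,r)\subseteq O$ and $L\eta\ge C'+2$. Then $F(x)\ge|x|^2$ on $B(0,r)$.

By tameness, choose $r'<r$ so small that, for $x\in B(0,r')$, the preceding estimates apply and $x-2h\in B(0,r)$. Since $x-\lambda h=(1-\frac\lambda2)x+\frac\lambda2(x-2h)$, strong convexity yields
$$F(x-\lambda h)\le F(x)-\frac\lambda2\big(L(2-\lambda)-C'\big)|h|^2\le F(x)-\lambda|h|^2.\qquad∎$$

## 7 Applications

### 7.1 Percentage violation constraints in radiation therapy treatment planning

An upper PVC on a block of $n_j$ voxels requires $A_j(x)\in Q_j$, where
$$Q_j:=\{v\in\mathbb R^{n_j}\mid\|(v-b^j)_+\|_0\le\alpha_jn_j\}.$$
Here $\|\cdot\|_0$ counts nonzero entries. Lower PVCs are defined symmetrically. These sets are closed and semi-algebraic, so Lemma 1 and Theorem 2 give the following.

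**Corollary 1.** *Let the maps $A_j$ be analytic. Impose finitely many PVCs, together with constraints $f_i(x)\le0$ given by locally Lipschitz definable functions. Take $T_j=P_{Q_j}$, and let each $U_i$ be a metric or subgradient projection. If $\sum_k\mu_k(i)=\infty$ for all $i$, then Algorithm 1 converges to a feasible plan from every point in a neighborhood of the feasible set.*

This covers linear-quadratic biological doses and non-convex response constraints. It also covers the planning algorithm implemented by Brooke et al. (2021), provided that its parameters $\lambda_\ell$ and $\gamma_\ell\|A_\ell\|^2$ stay in a compact subinterval of $(0,2)$.

**Example 1. Convergence is not global.** In $\mathbb R^2$, let $A=Id$. Require $x_1\ge\frac32$, require $x_1,x_2\le\frac95$, and allow at most one coordinate to exceed $1$. The point $(\frac32,1)$ is feasible. The infeasible point $(\frac32,\frac74)$ has PVC projection $(1,\frac74)$. A Landweber step followed by projection onto $\{x_1\ge\frac32\}$ returns to $(\frac32,\frac74)$, so the method stalls.

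**Example 2. Smoothness cannot replace definability.** On $\mathbb R$, let $T=P_{\{0\}}$ and $A(x)=e^{-1/x^2}(2+\sin x^{-4})$, with $A(0)=0$. The map $A$ is $C^\infty$, and $0$ is the only solution. The method stalls at the critical points of $A$, which accumulate at $0$.

### 7.2 Degenerate analytic systems

**Corollary 2.** *Let $f_1,\dots,f_p$ be analytic near $z$. Let the sequence $(i_k)$ contain each index infinitely often, and let $\lambda_k\in[\eta,2-\eta]$.*

*(i) If $z$ is a common zero, then the nonlinear Kaczmarz iteration*
$$x^{k+1}=x^k-\lambda_k\frac{f_{i_k}(x^k)}{|\nabla f_{i_k}(x^k)|^2}\nabla f_{i_k}(x^k),$$
*with no step taken when $f_{i_k}(x^k)=0$, converges to a common zero for all $x^0$ near $z$.*

*(ii) If $z$ is a common local minimizer and the gradients are $L$-Lipschitz near $z$, then the iteration $x^{k+1}=x^k-(\lambda_k/L)\nabla f_{i_k}(x^k)$ converges to a common local minimizer for all $x^0$ near $z$.*

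**Proof.** Apply Theorem 2, using Lemma 1(ii) for $|f_i|$ in (i) and Lemma 1(iii) for $f_i-f_i(z)$ in (ii). ∎

No nondegeneracy of the Jacobian or the Hessians at $z$ is required.

## 8 Conclusions

Arcwise cutters extend the local convergence theory of dynamic string-averaging CQ-methods to non-convex fixed point sets and nonlinear maps, and their defining inequality is necessary. It remains open whether the gauge assumption is redundant, and whether the results hold in o-minimal structures that are not polynomially bounded.
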